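# Projected iterated Tikhonov in general form: a necessary and sufficient condition for convergence in the penalty norm

Claude

*Autonomous unpublished manuscript*

**Abstract**
Large ill-posed problems $Ax=b$ are often projected onto a Golub–Kahan subspace that does not depend on the regularization operator $L$, and the penalty is applied afterwards. We determine for which pairs $(A,L)$ this gives a regularization method in the norm $\|L\cdot\|$. We assume that $A$ is compact and injective, that $L$ is bounded below and defined on the range of $A^*$, that the noise is deterministic, and that the discrepancy factor is below $\sqrt2$. Projected iterated Tikhonov then converges for all solutions in the domain of $L$, uniformly in the admissible subspace dimensions, if and only if the right singular vectors of $A$ form a Schauder basis of that domain and a product of Jackson and Bernstein constants is bounded. The same condition characterizes the convergence of LSQR, which never uses $L$. A quantitative version holds for matrices, with constants independent of their size. Gaussian deblurring on an interval with a Sobolev penalty violates the condition, and no choice of the dimension restores convergence in the penalty norm. For one periodic deblurring problem, even the Euclidean error can diverge.

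**Keywords** Inverse problems · Iterated Tikhonov regularization · Hybrid Krylov methods · Paving

## 1 Introduction

We are concerned with linear ill-posed equations $Ax=b$, where $A$ is a compact operator between Hilbert spaces or a large ill-conditioned matrix. The vector $b=Ax^\dagger$ is known only through data $b^\delta$ with $\|b^\delta-b\|\le\delta$, and prior knowledge about $x^\dagger$ is expressed by a regularization operator $L$. Iterated Tikhonov regularization in general form computes

$$
x^{(k+1)}=\arg\min_{x\in\mathcal V}\left\{\|Ax-b^\delta\|^2+\mu_k\|L(x-x^{(k)})\|^2\right\},\qquad x^{(0)}=0. \tag{1}
$$

When $\mathcal V$ is the whole domain of $L$, convergence under the discrepancy principle requires no relation between the spectral decompositions of $A$ and $L$; see [1, 2].

For large problems, $\mathcal V$ is often a Krylov subspace generated by $A$ and $b^\delta$ alone [3–6]. Buccini, Gazzola, Onisk, Pasha, and Reichel [7] combine such a subspace with the parameter choice of Donatelli and Hanke [8], and call the result the projected iterated Tikhonov (PIT) method. Their analysis is carried out in the norm induced by $L$. It treats one fixed projected problem, and its hypothesis [7, Eq. (18)] requires that problem to be consistent. The subspace, however, changes with the data. Whether the computed solutions converge to $x^\dagger$ as $\delta\to0$ is therefore left open.

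The published error estimates known to us for such hybrid methods concern $L=I$ [9, 10]. Rates for unprojected methods are usually derived from link conditions, which compare $L$ with a function of $A^*A$ [11]. For subspaces fixed in advance, Jackson and Bernstein inequalities are classical sufficient conditions for stability [12], and projection can destroy convergence [13].

This paper gives a necessary and sufficient condition for the Golub–Kahan version of PIT. Let $H$ be the domain of $L$, normed by $\|L\cdot\|$. Let $\sigma_n$ be the singular values of $A$, and let $P_n$ be the orthogonal projector onto the span of the first $n$ right singular vectors. Define

$$
\Pi=\sup_n\|P_n\|_{H\to H},\qquad
\Gamma=\sup_n\|A(I-P_{n-1})\|_{H\to Y}\,\big\|(A^*A+\sigma_n^2I)^{-1}A^*\big\|_{Y\to H}, \tag{2}
$$

where $Y$ is the data space. Under the assumptions of Section 2, and for injective $A$, we prove a dichotomy.

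- If $\Pi+\Gamma<\infty$, then PIT converges in $H$ for every $x^\dagger\in H$, however far the Golub–Kahan process is continued. So does LSQR with the discrepancy principle.
- If $\Pi+\Gamma=\infty$, then for generic $x^\dagger\in H$ there is vanishing noise for which $\|Lx\|\to\infty$ for *all* vectors $x$ that satisfy the discrepancy principle in the first admissible Krylov subspace.

Thus PIT converges for all admissible dimensions exactly when the method that ignores $L$ already converges in the norm of $L$. No link condition is assumed. The main difficulty is necessity, for which we use the paving theorem of Marcus, Spielman, and Srivastava [14].

Section 2 describes the method and the criterion. Section 3 contains the analysis. Section 4 treats deblurring and tomography, including consequences for the Euclidean error, and Section 5 concludes.

## 2 The projected method and the criterion

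All spaces are real Hilbert spaces, possibly of finite dimension. We assume throughout that

- $A:X\to Y$ is compact and nonzero;
- $L$ is closed, with dense domain $H\subset X$, and $\|Lx\|\ge c\|x\|$ for some $c>0$;
- $\operatorname{range}(A^*)\subset H$, so that the projected penalty is always defined.

We equip $H$ with $\langle x,y\rangle_L=\langle Lx,Ly\rangle$. By the closed graph theorem, $A^*:Y\to H$ is bounded. Injectivity of $A$ is assumed only where stated. Fix

$$1<\tau_0<\tau_1\le\tau<\sqrt2 .$$

In Section 3, $C$ denotes constants that depend only on these three numbers.

We call $(b^\delta,\delta)$ *data for* $x^\dagger\in H$ if $\delta>0$ and $\|b^\delta-Ax^\dagger\|\le\delta$. The Golub–Kahan process generates

$$\mathcal K_p=\operatorname{span}\{(A^*A)^iA^*b^\delta:\ 0\le i<p\},\qquad \mathcal K_0=\{0\}.$$

Let $p_\delta$ be the least $p$ with $\min_{x\in\mathcal K_p}\|Ax-b^\delta\|\le\tau_0\delta$. It is finite because these minima decrease to a limit that is at most $\delta$. The minimizer $z^\delta\in\mathcal K_{p_\delta}$ is the *LSQR solution*. The dimensions $p\ge p_\delta$ are called *admissible*.

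A *PIT solution* is an iterate of (1), with $\mathcal V=\mathcal K_p$ for an admissible $p$ and arbitrary $\mu_k>0$, such that

$$\tau_1\delta\le\|Ax^{(k)}-b^\delta\|\le\tau\delta. \tag{3}$$

If $\|b^\delta\|\le\tau\delta$, the PIT solution is $0$. PIT solutions exist for every admissible $p$, since a single step can produce the residual norm $\tau\delta$.

This covers Algorithm 1 of [7] started from zero. There $\tau=(1+2\rho)/(1-2\rho)$, and the residual norms $\rho_k$ obey $\rho_{k+1}=\max\{q\rho_k,\,2\rho\rho_k+(1+\rho)\delta\}$ with $q<1$. Hence (3) holds at termination with $\tau_1=\tau-\rho$. The bound $\tau<\sqrt2$ holds for $\rho\le0.08$; the experiments in [7] use $\rho=10^{-3}$.

Our negative results concern all vectors in the sets

$$
\mathcal D_{\min}(b^\delta,\delta)=\{y\in\mathcal K_{p_\delta}:\|Ay-b^\delta\|\le\tau\delta\},\qquad
\mathcal D_{\rm all}(b^\delta,\delta)=\Big\{y\in\bigcup_p\mathcal K_p:\|Ay-b^\delta\|\le\tau\delta\Big\}.
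$$

Fix a singular system $Av_j=\sigma_ju_j$ with $\sigma_1\ge\sigma_2\ge\dots>0$, and put $\lambda_j=\sigma_j^2$. For a finite index set $S$, let $X_S=\operatorname{span}\{v_j:j\in S\}$, and let $P_S$ be the orthogonal projector of $X$ onto $X_S$. Let $E_s$ be the spectral projector of $A^*A$ for $[0,s]$. Define

$$
R_s=(A^*A+sI)^{-1}A^*,\qquad B(s)=\|R_s\|_{Y\to H},\qquad B_n=B(\lambda_n),\qquad J_n=\|A(I-P_{n-1})\|_{H\to Y},
$$

so that $\Gamma=\sup_nJ_nB_n$. Since $R_s=R_{s'}(AA^*+s'I)(AA^*+sI)^{-1}$, we have

$$B(s)\le\max\{1,s'/s\}\,B(s'). \tag{4}$$

Every $y\in X_{\{1,\dots,n\}}$ equals $R_{\lambda_n}\eta$ for some $\eta$ with $\|\eta\|\le2\|Ay\|$. This gives the Bernstein inequality

$$\|y\|_L\le2B_n\|Ay\|,\qquad y\in X_{\{1,\dots,n\}}. \tag{5}$$

Both parts of the criterion have a simple meaning. For injective $A$, $\Pi<\infty$ says that $(v_j)$ is a Schauder basis of $H$. Indeed, $P_nx$ is then bounded in $H$ and tends to $x$ in $X$, hence weakly in $H$. So the $v_j$ span a dense subspace, and $P_nx\to x$ in $H$. The converse is standard.

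The condition $\Gamma<\infty$ forces $L$ to act essentially as a scalar on each octave of singular values. For $x$ in the span of the $v_j$ with $j\ge n$ and $\sigma_j\ge\sigma_n/2$, it gives

$$\Gamma^{-1}B_n\|Ax\|\le\|Lx\|\le5B_n\|Ax\|.$$

## 3 Convergence analysis of PIT

We begin with sufficiency. The first lemma is a standard filter estimate in the spirit of [1].

**Lemma 1** *Let $\mathcal V$ be a closed subspace of $H$, and let $z\in\mathcal V$ satisfy $\|Az-b^\delta\|\le\tau_0\delta$. Let $x$ be an iterate of (1) that satisfies (3), or $x=0$ if $\|b^\delta\|\le\tau\delta$. Then $\|x\|_L\le C\|z\|_L$. If $A$ is injective, $\delta\to0$, and $z\to x^\dagger$ in $H$, then $x\to x^\dagger$ in $H$, even if $\mathcal V$ varies.*

*Proof* Let $T$ be the restriction of $A$ to $(\mathcal V,\langle\cdot,\cdot\rangle_L)$. For $x=x^{(k)}$, put

$$r(\lambda)=\prod_{i<k}\frac{\mu_i}{\lambda+\mu_i},\qquad g(\lambda)=\frac{1-r(\lambda)}\lambda,\qquad t=\sum_{i<k}\mu_i^{-1}.$$

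Then $0\le r\le1$, $\lambda g^2\le t$, and $t\lambda r\le1$. With $\xi=r(T^*T)z$ and $e=b^\delta-Az$, we have

$$z-x=\xi-g(T^*T)T^*e,\qquad b^\delta-Ax=A\xi+r(TT^*)e.$$

By (3), $(\tau_1-\tau_0)\delta\le\|A\xi\|\le2\tau\delta$. Hence $\|z-x\|_L\le\|\xi\|_L+C\sqrt t\,\|A\xi\|$. Both $\|\xi\|_L^2$ and $t\|A\xi\|^2$ are at most $\langle z,\xi\rangle_L$. Therefore

$$\|x-z\|_L^2\le C\langle z,\xi\rangle_L,\qquad\|\xi\|_L\le\|z\|_L,\qquad\|A\xi\|\le2\tau\delta.$$

If $\|b^\delta\|\le\tau\delta$, the same holds with $\xi=z$. This proves the bound. In the limit considered, $\xi$ is bounded and $A\xi\to0$. So $\xi\to0$ weakly in $H$, and $\langle z,\xi\rangle_L\to0$. □

With $\mathcal V=H$ and $z=x^\dagger$, the lemma gives convergence of the unprojected method for every $L$. For PIT we take $z=z^\delta$. The next lemma adapts the polynomial arguments of Nemirovskii [15] and Hanke [16].

**Lemma 2** *Let $p=p_\delta\ge1$, and let $r_m(AA^*)b^\delta$ be the LSQR residual at step $m\le p$, where $\deg r_m=m$ and $r_m(0)=1$. Put $t=|r_p'(0)|$, $t'=|r_{p-1}'(0)|$, and $a=1/(2t)$. Let $\alpha$ be the smallest $\lambda_j$ with $\|AE_{\lambda_j}x^\dagger\|\ge(\tau_0-1)\delta/2$. Then*

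$$(\tau_0-1)\delta\le\|e^{-t'AA^*/2}Ax^\dagger\|,\qquad t\le t'+C/\alpha, \tag{6}$$

$$\|z^\delta-(I-E_a)x^\dagger\|_L\le6\tau_0\delta B(a),\qquad\|AE_ax^\dagger\|\le3\tau_0\delta. \tag{7}$$

*Proof* The number $\alpha$ exists because $\|Ax^\dagger\|>(\tau_0-1)\delta$. Let $\nu$ be the spectral measure of $AA^*$ for $b^\delta$. Then

$$\nu([0,\alpha))\le\vartheta^2\tau_0^2\delta^2,\qquad\vartheta=\frac{1+\tau_0}{2\tau_0}<1. \tag{8}$$

The $r_m$ are orthogonal polynomials for $\lambda\,d\nu$. Their zeros are the eigenvalues of the compression of $A^*A$ to $\mathcal K_m$.

The first inequality in (6) is clear for $p=1$. For $p\ge2$, let $\theta$ be the smallest zero of $r_{p-1}$. Orthogonality to $r_{p-1}/(\theta-\lambda)$ gives

$$\tau_0^2\delta^2<\int r_{p-1}^2\,d\nu=\int\frac{\theta\,r_{p-1}^2}{\theta-\lambda}\,d\nu\le\int_{[0,\theta)}e^{-t'\lambda}\,d\nu .$$

This proves that inequality. Together with (8), it also shows that $\theta>\alpha$.

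For the second inequality, suppose that $t>t'$ and write $r_{p-1}-r_p=(t-t')\lambda q$. Then $q(0)=1$, and $q$ is the orthogonal polynomial of degree $p-1$ for $\lambda^2d\nu$. If $\zeta$ is a zero of $q$ and $\psi=q/(\lambda-\zeta)$, then

$$\zeta=\frac{\int\lambda^3\psi^2d\nu}{\int\lambda^2\psi^2d\nu}\ge\frac{\int\lambda^2\psi^2d\nu}{\int\lambda\psi^2d\nu}\ge\theta .$$

Hence $0\le q\le1$ on $[0,\alpha)$. Since $\int q^2d\nu\ge\int r_{p-1}^2d\nu>\tau_0^2\delta^2$, inequality (8) yields $\int\lambda q^2d\nu\ge\alpha(1-\vartheta^2)\int q^2d\nu$. On the other hand, orthogonality gives

$$(t-t')\int\lambda q^2d\nu=\int r_{p-1}^2d\nu-\int r_p^2d\nu\le\int q^2d\nu.$$

This completes the proof of (6).

On $[0,a]$ we have $0\le1-r_p(\lambda)\le t\lambda\le1/2$. The spectral part of $b^\delta$ in $[0,a]$ therefore has norm at most $2\tau_0\delta$, which gives the second bound in (7). Finally, $z^\delta-(I-E_a)x^\dagger=R_a\sum_j\eta_ju_j$, where

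$$
\eta_j=(1+a/\lambda_j)\cdot\begin{cases}\langle Az^\delta-Ax^\dagger,u_j\rangle,&\lambda_j>a,\\(1-r_p(\lambda_j))\langle b^\delta,u_j\rangle,&\lambda_j\le a.\end{cases}
$$

In the second case $|\eta_j|\le|\langle b^\delta,u_j\rangle|$. Thus $\|\eta\|\le2(\tau_0+1)\delta+2\tau_0\delta\le6\tau_0\delta$. □

**Proposition 3** *If $\Pi+\Gamma<\infty$, then $\|z^\delta\|_L\le C(\Pi+\Gamma)\|x^\dagger\|_L$. If, in addition, $A$ is injective, then $z^\delta\to x^\dagger$ in $H$ as $\delta\to0$.*

*Proof* We may assume that $p_\delta\ge1$. Put $\phi(s)=B(s)\|AE_sx^\dagger\|$. If $n$ is the first index with $\lambda_n\le s$, then $E_s=I-P_{n-1}$ and $B(s)\le B_n$. If there is no such index, then $\phi(s)=0$. Hence

$$\phi(s)\le\Gamma\min\{\|x^\dagger\|_L,\|E_sx^\dagger\|_L\}.$$

By (4) and (6), $B(a)\le C\,(B(1/t')+B(\alpha))$, where the first term is omitted if $t'=0$. Moreover,

$$\|e^{-t'AA^*/2}Ax^\dagger\|^2=\int_0^\infty e^{-u}\|AE_{u/t'}x^\dagger\|^2du.$$

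The definition of $\alpha$, (4), and (6) now give

$$\delta B(\alpha)\le C\phi(\alpha),\qquad\delta^2B(1/t')^2\le C\int_0^\infty e^{-u}\max\{1,u\}^2\phi(u/t')^2du. \tag{9}$$

Thus $\delta B(a)\le C\Gamma\|x^\dagger\|_L$, and the bound follows from (7).

If $A$ is injective, then $E_sx^\dagger\to0$ in $H$, and so $\phi(s)\to0$, as $s\to0$. Let $\delta\to0$. Along a subsequence on which $t'$ is bounded, $\delta B(1/t')\to0$ trivially. Along one on which $t'\to\infty$, this follows from (9) by dominated convergence. The same alternative applies to $1/\alpha$. Hence $\delta B(a)\to0$.

It remains to show that $E_ax^\dagger\to0$ in $H$. This is clear if $a\to0$. If $a$ stays away from zero, then $E_ax^\dagger$ takes finitely many values, and (7) forces it to vanish eventually. □

In the first admissible subspace, the Euclidean error needs no condition on $L$.

**Corollary 4** *If $A$ is injective, then $\sup\{\|y-x^\dagger\|:y\in\mathcal D_{\min}\}\to0$ as $\delta\to0$.*

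*Proof* The pair $(A,I)$ has $\Pi=1$ and $\Gamma\le1/2$, so $z^\delta\to x^\dagger$ in $X$. The zeros of $r_p$ are at least $1/t$, so $\|y-z^\delta\|\le2\tau\delta\sqrt t$. The preceding proof, with $s^{-1/2}$ in place of $B(s)$ and with $\phi(s)\le\|E_sx^\dagger\|$, shows that $\delta\sqrt t\to0$. □

We turn to necessity. Put $\kappa=\sqrt{\tau^2-1}<1$. Special data will yield two properties of the pair $(A,L)$, each with a constant $M\ge1$.

**(T1)** For every finite $S$ and every $x\in H$, there is $y\in X_S$ with
$$\|y\|_L\le M\|x\|_L,\qquad\|A(y-P_Sx)\|\le\kappa\|A(I-P_S)x\|.$$

**(T2)** $\sigma_nB_n\le M\|v_n\|_L$ for every $n$.

**Lemma 5** *Suppose that (T1) fails for $S$, $x$, and $M$, and put $\varphi=\|A(I-P_S)x\|$. Then there are $d\in AX_S$ and $\delta$, arbitrarily close to $\tau\varphi/\kappa$, such that $\|d-Ax\|<\delta$ and every $y\in X_S$ with $\|Ay-d\|\le\tau\delta$ has $\|y\|_L>M\|x\|_L$.*

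*Proof* Let $w$ be the point of least norm in the compact convex set

$$\{A(y-P_Sx):y\in X_S,\ \|y\|_L\le M\|x\|_L\}.$$

By assumption, $\|w\|>\kappa\varphi$. Put $d=AP_Sx-(\varphi/\kappa)\,w/\|w\|$. Then $\|d-Ax\|=\tau\varphi/\kappa$. Every $y$ that occurs in the set satisfies

$$\|Ay-d\|\ge\|w\|+\varphi/\kappa>\tau^2\varphi/\kappa.$$

Take $\delta$ slightly larger than $\tau\varphi/\kappa$. □

**Lemma 6** *Let $x_0\in X_{\{1,\dots,m\}}$, $k\ge1$, $\varrho>0$, and $0<\delta_0\le\infty$. Suppose that $\mathcal D_{\rm all}(d,\delta)$ contains a vector with $\|y\|_L\le k$ whenever*

$$\|x\|_L\le\varrho,\qquad\|d-A(x_0+x)\|<\delta\le\delta_0.$$

*Then (T1) holds for some $M$. If such a vector can always be found in $\mathcal D_{\min}(d,\delta)$, then (T2) holds too. For $x_0=0$, $\varrho=1$, and $\delta_0=\infty$, one can take $M=49k$.*

*Proof* Decrease $\varrho$, if necessary, so that $\tau\|Ax\|/\kappa<\delta_0$ for $\|x\|_L\le\varrho$. Let $\|x\|_L=\varrho$, $d\in AX_S$, and $\|d-Ax\|<\delta\le\delta_0$. The Krylov subspaces generated by $Ax_0+d$ lie in $X_{S\cup\{1,\dots,m\}}$. Let $y'$ be the vector supplied by the hypothesis for these data, and put

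$$y=P_S(y'-x_0)=(I-P_{\{1,\dots,m\}\setminus S})(y'-x_0).$$

Then $\|Ay-d\|\le\tau\delta$. Only finitely many projectors occur on the right, so $\|y\|_L\le k'$ with $k'$ independent of $S$, $x$, and $d$. For $x_0=0$ we can take $k'=k$. Lemma 5 and homogeneity give (T1) for $M\ge k'/\varrho$.

For (T2), let $\zeta_1,\dots,\zeta_l$ be the distinct eigenvalues of $A^*A$ that occur in $x_0$, and put $\chi(\lambda)=\prod_i(1-\lambda/\zeta_i)$. Choose $N$ so that $\chi\ge1/2$ on $[0,\lambda_N]$. For $n\ge N$, let $u$ be a unit vector in the closed span of the $u_j$ with $j\ge N$ and $j\ne n$. Define $x=\varrho v_n/\|v_n\|_L$, $\delta=\|Ax\|/4$, and

$$d=A(x_0+x)+\frac\delta4\,\lambda_n\chi(\lambda_n)\,\chi(AA^*)^{-1}(AA^*+\lambda_nI)^{-1}u,$$

where the inverse of $\chi(AA^*)$ is taken on that span. The last term has norm at most $\delta/2$. The residual polynomial $\chi(\lambda)(1-\lambda/\lambda_n)$ gives a residual of norm at most $\delta/4$, so $p_\delta\le l+1$. Dividing polynomials by $\chi$, we can write the vector $y\in\mathcal D_{\min}$ of the hypothesis as

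$$y=g(A^*A)A^*d+\beta\Big(x+\frac\delta4R_{\lambda_n}u\Big),\qquad\deg g<l,\quad\beta\in\mathbb R.$$

The discrepancy bound in the eigenspaces of the $\zeta_i$ bounds the values $g(\zeta_i)$, and hence the coefficients of $g$, independently of $n$ and $u$. The first term is therefore bounded in $H$. The discrepancy bound in the direction $u_n$ gives

$$|\lambda_ng(\lambda_n)+\beta-1|\le\tau/4,$$

so $\beta\ge1/2$ for large $n$. Thus $\delta\|R_{\lambda_n}u\|_L$ is bounded.

The omitted directions are harmless: $\delta\|R_{\lambda_n}u_n\|_L=\varrho/8$, and $\|R_{\lambda_n}u_j\|_L\le\|v_j\|_L/\sigma_j$ for $j<N$. Hence $\delta B_n$ is bounded for large $n$. This proves (T2), since finitely many indices only affect the constant.

If $x_0=0$ and $\varrho=1$, then $N=1$, $g=0$, and $\beta\ge1/2$ for every $n$. We obtain $4\delta B_n\le16(2k+1)+1/2\le49k$. □

Property (T2) concerns single singular vectors. Property (T1) lets us move from general vectors to vectors with small spectral support. Put

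$$\epsilon=\sqrt{(1-\kappa^2)/2},\qquad\gamma=\frac{1-\kappa}{2M}.$$

**Lemma 7** *Let $n\le m$ and $J_{m+1}\le\epsilon J_n$. Assume (T1) for all $S\subset\{1,\dots,m\}$ and all $x$ with $\|A(I-P_S)x\|\le J_n\|x\|_L$. If $\{n,\dots,m\}$ is partitioned into at most $2^h$ sets, then for one of these sets $S$ there is a nonzero $y\in X_S$ with*

$$\|Ay\|\ge\gamma^{h+2}J_n\|y\|_L.$$

*Proof* Write $Q(x)=\|Ax\|/\|x\|_L$. Suppose that $S\subset\{n,\dots,m\}$, $Ax\neq0$, and

$$\|AP_Sx\|\ge\|A(I-P_S)x\|. \tag{10}$$

Then (T1) applies and yields $y\in X_S$ with $\|Ay\|\ge(1-\kappa)\|Ax\|/\sqrt2$. Hence $Q(y)\ge\gamma Q(x)$.

By compactness, there is $x$ with $\|x\|_L=1$ and $\|A(I-P_{n-1})x\|=J_n$. Subtract from $x$ the vector given by (T1) for $S=\{1,\dots,n-1\}$. The result $x'$ satisfies

$$\|x'\|_L\le2M,\quad\|AP_{n-1}x'\|\le\kappa J_n,\quad\|A(I-P_{n-1})x'\|=J_n,\quad\|A(I-P_m)x'\|\le\epsilon J_n.$$

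Since $1-\epsilon^2=\kappa^2+\epsilon^2$, inequality (10) holds for $x'$ and $S=\{n,\dots,m\}$. We obtain $y\in X_{\{n,\dots,m\}}$ with $Q(y)\ge\gamma^2J_n$.

Now divide the sets of the partition into two groups of at most $2^{h-1}$ sets each. The union of one group satisfies (10) for $y$. We pass to that group and lose a factor $\gamma$ in $Q$. After at most $h$ such steps, one set remains. □

We use the following paving theorem [14, Theorem 6.1]. *There is an absolute constant $c_0$ such that, for $0<\eta<1$, the index set of every symmetric matrix $W$ with zero diagonal can be partitioned into at most $c_0\eta^{-4}$ sets whose principal submatrices have norm at most $\eta\|W\|$.* Applying it to a Gram matrix is the known route from paving to the Feichtinger conjecture [17].

**Proposition 8** *If (T1) and (T2) hold, then $\Pi+\Gamma\le\exp(C\log^2(2M))$.*

*Proof* Fix $n_0$. Since $J_n=O(\sigma_n)$ and $B_n=O(\sigma_n^{-2})$, the quantity $J_n^3B_n$ attains its maximum over $n\ge n_0$. Let $n$ be a maximizer. Since $J_n\le J_{n_0}$, we have $J_nB_n\ge J_{n_0}B_{n_0}$, so it suffices to bound $J_nB_n$. Let $m$ be the last index with $J_m\ge\epsilon J_n$. Then

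$$J_{m+1}\le\epsilon J_n,\qquad B_m\le\epsilon^{-3}B_n.$$

Consider the matrix $G_{ij}=\langle v_i,v_j\rangle_L/(\sigma_i\sigma_j)$, $n\le i,j\le m$. For $y=\sum_jc_jv_j/\sigma_j$ we have $\|Ay\|=\|c\|$ and $\|y\|_L^2=c^TGc$. By (5), (T2), and $B_j\ge B_n$,

$$\|G\|\le4\epsilon^{-6}B_n^2,\qquad G_{jj}\ge B_n^2/M^2.$$

Apply the paving theorem to $G-\operatorname{diag}G$, whose norm is at most $\|G\|$, with $\eta=\epsilon^6/(8M^2)$. It gives at most $2^h$ sets, with $h\le C\log(2M)$. On each of them,

$$\|y\|_L^2\ge\frac{B_n^2}{2M^2}\|Ay\|^2.$$

Lemma 7 now yields $J_nB_n\le\sqrt2M\gamma^{-h-2}$. This bounds $\Gamma$.

Finally, apply (T1) with $S=\{1,\dots,n\}$ for an arbitrary $n$. By (5),

$$\|P_nx\|_L\le\|y\|_L+2B_n\|A(y-P_nx)\|\le(M+2\Gamma)\|x\|_L.\qquad\square$$

We can now state the main results. Let $M_{\rm PIT}$ and $M_{\rm LSQR}$ be the suprema of $\|x\|_L/\|x^\dagger\|_L$ over all nonzero $x^\dagger\in H$, all data, and all PIT or LSQR solutions $x$, respectively. Let $M_{\rm best}$ be the same supremum when $x$ is the vector of least $L$-norm in $\mathcal D_{\min}$.

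**Theorem 9** *Under the assumptions of Section 2,*

$$M_{\rm best}\le M_{\rm PIT},\,M_{\rm LSQR}\le C(\Pi+\Gamma),\qquad\Pi+\Gamma\le\exp\!\big(C\log^2(2+M_{\rm best})\big),$$

*where $C$ depends only on $\tau_0,\tau_1,\tau$. In particular, for a family of matrix pairs, each of the three stability constants is bounded independently of the discretization if and only if $\Pi+\Gamma$ is.*

*Proof* The first inequality follows from the definitions, and the second from Proposition 3 and Lemma 1. For the last, use Lemma 6 with $x_0=0$ and $k=\max\{1,M_{\rm best}\}$, followed by Proposition 8. □

**Theorem 10** *Let the assumptions of Section 2 hold, and let $A$ be injective.*

*(i) If $\Pi+\Gamma<\infty$, then for every $x^\dagger\in H$ the LSQR solution and all PIT solutions converge to $x^\dagger$ in $H$ as $\delta\to0$. The convergence is uniform in the noise, the admissible dimension, and the parameters $\mu_k$.*

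*(ii) If $\Pi+\Gamma=\infty$, then for every $x^\dagger$ in a dense $G_\delta$ subset of $H$ there is a sequence of data with $\delta\to0$ and*

$$\inf\{\|Ly\|:y\in\mathcal D_{\min}(b^\delta,\delta)\}\to\infty.$$

*(iii) If (T1) fails for every $M$, then the conclusion of (ii) holds with $\mathcal D_{\rm all}$ in place of $\mathcal D_{\min}$.*

*Proof* Part (i) follows from Proposition 3 and Lemma 1, which apply to arbitrary sequences of data, dimensions, and parameters.

For (ii), let $F_k$ be the set of $x\in H$ such that $\mathcal D_{\min}(d,\delta)$ contains a vector with $\|y\|_L\le k$ whenever $\|d-Ax\|<\delta\le1/k$. The complement of $F_k$ is a union of open sets of the form $\{x:\|d-Ax\|<\delta\}$. So $F_k$ is closed.

Let $H_0$ be the closed span of the $v_j$ in $H$. It cont the range of $A^*$. If $x\in F_k$, take $d=Ax$ and let $\delta\to0$. The corresponding vectors $y\in H_0$ are bounded and converge weakly to $x$, by injectivity. Hence $F_k\subset H_0$.

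Suppose that $F_k$ has an interior point. Then $H_0=H$, so $F_k$ contains a ball centered at a finite combination $x_0$ of singular vectors. Lemma 6 and Proposition 8 give $\Pi+\Gamma<\infty$, a contradiction. By Baire's theorem, the complement of $\bigcup_kF_k$ is a dense $G_\delta$ set, and its elements have the asserted property.

Part (iii) follows in the same way from the first assertion of Lemma 6. □

When $\Pi+\Gamma<\infty$, the error $e$ of a PIT solution satisfies $\|Ae\|\le(\tau+1)\delta$ and $\|e\|_L\le C(\Pi+\Gamma)\|x^\dagger\|_L$. Every conditional stability estimate for the pair $(A,L)$ then gives an error bound that is uniform in $p$.

## 4 Examples

In this section, constants may depend on the example.

Suppose first that $\|Lx\|^2\asymp\sum_j\beta_j^2\langle x,v_j\rangle^2$, which is a link condition. Then $\Pi<\infty$, and

$$J_n\asymp\sup_{j\ge n}\frac{\sigma_j}{\beta_j},\qquad B_n\asymp\sup_j\frac{\beta_j\sigma_j}{\sigma_j^2+\sigma_n^2}.$$

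The criterion therefore reduces to $\beta_i/\beta_j\le C\max\{\sigma_i/\sigma_j,\sigma_j/\sigma_i\}$ for all $i,j$. It holds for periodic Gaussian blur, isotropic or not, with $L=I-\Delta$, since there $\beta_j\asymp1+\log(\sigma_1/\sigma_j)$.

A link condition is not necessary. Let $\sigma_j=2^{-j}$ and $Lx=\sum_jj\langle x,v_j\rangle e_j$, where $(e_j)$ is a normalized conditional Schauder basis of a Hilbert space [18]. Then $\Pi<\infty$, $J_n\le C2^{-n}/n$, and $B_n\le Cn2^n$, so PIT converges. No link condition holds, since it would make $(e_j)$ unconditional.

**Example 1 - Gaussian deblurring on a bounded domain** For $\theta>0$, let $X=Y=L^2(-1,1)$ and

$$Ax(s)=\int_{-1}^1e^{-\theta(s-t)^2}x(t)\,dt.$$

Let $H=H^\ell(-1,1)$ for an integer $\ell\ge1$, with $\|Lx\|$ equivalent to the Sobolev norm. Put

$$\omega(\delta)=\sup\{\|x\|:\|x\|_L\le1,\ \|Ax\|\le\delta\}.$$

By Lemma 1, the unprojected method has the optimal Euclidean error $O(\omega(\delta))$ for $\|x^\dagger\|_L\le1$.

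**Theorem 11** *For this pair $(A,L)$, the following hold.*

*(a) Property (T1) fails for every $M$. Hence Theorem 10(iii) applies, and no rule for choosing $p$ makes PIT converge in $H$ for all solutions and all noise. The same is true on the square with a separable Gaussian kernel.*

*(b) There are sequences of solutions with $\|x^\dagger\|_L=1$, data with $\delta\to0$, and admissible dimensions for which all PIT solutions $x$ satisfy $\|x-x^\dagger\|/\omega(\delta)\to\infty$.*

*Proof* The kernel is symmetric, positive definite, and strictly totally positive. By the Gantmacher–Krein–Kellogg theorem [19], its eigenvalues $\sigma_j$ are simple and $v_j$ has exactly $j-1$ sign changes. Hence the $v_j$ are alternately even and odd. We have $A=\Phi\Phi^*$, where

$$\Phi c=\sum_{m\ge0}c_m\varphi_m,\qquad\varphi_m(t)=e^{-\theta t^2}\frac{(\sqrt{2\theta}\,t)^m}{\sqrt{m!}}.$$

*Step 1: growth of the derivatives.* Put $a_j=v_j(1)$. The sequences $c_j=\Phi^*v_j/\sqrt{\sigma_j}$ are orthonormal. Since $t\varphi_m'=(m-2\theta t^2)\varphi_m$,

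$$a_j^2-\tfrac12=\langle tv_j',v_j\rangle=\sum_mm\,c_{jm}^2-2\theta\|tv_j\|^2.$$

Thus $|a_j|\to\infty$. By Ky Fan's principle, the sum of $a_i^2$ over any $N$ indices is at least $N(N-1)/2-2\theta N$.

Differentiating $\sigma_jv_j=Av_j$ and integrating by parts gives, for odd $j-i$,

$$\langle v_j',v_i\rangle=\frac{2\sigma_i}{\sigma_i-\sigma_j}\,a_ia_j.$$

(Identities of this kind are known for prolate spheroidal functions [20].) Summing the squares over $i<j$ shows that $\|v_j'\|/j\to\infty$. The interpolation inequality for Sobolev norms then gives

$$\|v_j\|_L/j^\ell\to\infty. \tag{11}$$

*Step 2: the singular values.* Put $s_j=(\theta/2)^j/j!$. We claim that

$$c\,s_j/j^2\le\sigma_{j+1}\le Cs_j,\qquad j\ge1. \tag{12}$$

We use the inequality $m^k(m-k)!\le e^km!$. For $m=j+k$, the Chebyshev expansion of $t^m$ shows that its uniform distance from the polynomials of degree below $j$ is at most

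$$2^{1-m}\sum_{i\le k/2}\binom mi\le2^{1-m}\frac{(k+1)\,m^{k/2}}{\lfloor k/2\rfloor!}.$$

Summing the squared distances of the $\varphi_m$ from the corresponding $j$-dimensional space gives

$$\sigma_{j+1}\le8s_j\sum_{k\ge0}\frac{(e\theta/2)^k(k+1)^2}{(\lfloor k/2\rfloor!)^2}=Cs_j.$$

The coefficient of $t^{j-2i}$ in the Chebyshev polynomial $T_j$ has modulus at most $2^{j-2i}j^i/i!$. Hence $e^{-\theta t^2}T_j=\Phi c$ with

$$\|c\|^2\le s_j^{-1}\sum_{i\ge0}\frac{(e\theta/2)^{2i}}{(i!)^2}=C/s_j.$$

The Chebyshev coefficients of a polynomial $g$ of degree at most $j$ are bounded by $2\|g\|_\infty\le Cj\|g\|$. Consequently,

$$f=e^{-\theta t^2}g=\Phi c\quad\text{with}\quad\|c\|\le Cj\,s_j^{-1/2}\|f\|. \tag{13}$$

The max-min principle completes the proof of (12).

*Step 3: proof of (a).* Put $\|v\|_*=\sup_{\|x\|_L\le1}\langle x,v\rangle$. The singular values of the embedding $H\to X$ are of order $j^{-\ell}$. By the optimality of the truncated singular value decomposition in the Hilbert–Schmidt norm,

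$$\sum_{j>n}\|v_j\|_*^2\ge cn^{1-2\ell}.$$

So there are infinitely many $n$ with $J_n\ge\sigma_n\|v_n\|_*\ge c\sigma_nn^{-\ell}$.

Let $k=\ell+3$. For large such $n$, (12) gives

$$J_{n+k}\le C\sigma_{n+k}\le Cn^{-\ell-1}\sigma_n\le\epsilon J_n.$$

Fix $M$, and suppose that the hypothesis of Lemma 7 holds with $m=n+k-1$. Partitioning into singletons, we find $j\in\{n,\dots,m\}$ with $\sigma_j\ge c(M)J_n\|v_j\|_L$. Hence $\|v_j\|_L\le C(M)n^\ell$, which contradicts (11) for large $n$. Thus (T1) fails.

On the square, let $\tilde v_1$ be the first singular function in the second variable. Applying (T1) to $x\otimes\tilde v_1$ and the vectors $v_j\otimes\tilde v_1$, $j\in S$, would give (T1) on the interval.

*Step 4: proof of (b).* Fix $\tau'\in(\tau,\sqrt2)$ and a large $M$. The constants below do not depend on $M$. Apply Step 3 and Lemma 5 with $\tau'$ in place of $\tau$. For arbitrarily large $n$, they give $S\subset\{1,\dots,n+k\}$, a vector $x^\dagger$ with $\|x^\dagger\|_L=1$, and $d\in AX_S$ with $\|d-Ax^\dagger\|<\delta\le C\sigma_n$, such that

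$$y\in X_S,\quad\|Ay-d\|\le\tau'\delta\quad\Longrightarrow\quad\|y\|_L>M. \tag{14}$$

These conditions are open in $d$, so we may assume that $\langle d,u_j\rangle\ne0$ for all $j\in S$.

Define $N$ by $\sigma_{N+1}<\delta\le\sigma_N$. By (12), $N\ge n-k$ for large $n$, so $S\subset\{1,\dots,2N\}$. Moreover,

$$\omega(\delta)\le CN^{-\ell}. \tag{15}$$

To see this, let $\|x\|_L\le1$ and $\|Ax\|\le\delta$. Let $f$ be the orthogonal projection of $x$ onto the functions in (13) with $j=\lfloor N/2\rfloor$. Jackson's theorem gives $\|x-f\|\le CN^{-\ell}$. Also $\|f\|^2=\langle\Phi^*x,c\rangle$ and $\|\Phi^*x\|^2\le C\delta$. Hence $\|f\|\le Cj(\delta/s_j)^{1/2}$, which is $o(N^{-\ell})$ by (12).

By the min-max principle, there is $h\in H$, orthogonal in $X$ to $x^\dagger,v_1,\dots,v_{2N}$, with

$$\|h\|_L=\sqrt M,\qquad\|h\|\ge c\sqrt M\,N^{-\ell}.$$

By (12), $\|Ah\|=o(\delta)$ as $n\to\infty$. The $v_j$ span a dense subspace of $H$, because its closure contains the range of $\Phi$. So we can choose a finite combination $w$ of the $v_j$, close to $x^\dagger+h$, with

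$$\|w\|_L\le2\sqrt M,\qquad\|Aw-d\|<\tau_0\delta,\qquad\langle w,h\rangle\ge\|h\|^2/2.$$

Put $\chi(\lambda)=\prod_{j\in S}(\lambda-\lambda_j)$. Since the singular values are simple, there is a finite combination $e$ of the $u_j$ with $\chi(A^*A)A^*e=(I-P_S)w$. Take $b^\delta=d+\eta e$ with small $\eta>0$, and $p=|S|+1$. Then $\mathcal K_p$ is spanned by $(I-P_S)w$ and the vectors $(A^*A)^iA^*b^\delta$, $i<|S|$. As $\eta\to0$, it tends to $X_S+\mathbb Rw$ within a fixed finite-dimensional space. In particular, $p$ is admissible for small $\eta$.

By Lemma 1, every limit point of PIT solutions as $\eta\to0$ has the form $\xi=y+\beta w$ with $y\in X_S$, $\|\xi\|_L\le C\sqrt M$, and $\|A\xi-d\|\le\tau\delta$. If $|\beta|\le1/2$, then $y/(1-\beta)$ has $L$-norm at most $C\sqrt M$, and its residual norm is at most $(\tau+|\beta|\tau_0)\delta/(1-|\beta|)$. For large $M$, (14) therefore forces $|\beta|\ge c$. By (15),

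$$\|\xi-x^\dagger\|\ge|\beta|\,\frac{\langle w,h\rangle}{\|h\|}\ge c\sqrt M\,\omega(\delta).$$

Since $M$ is arbitrary, (b) follows. □

**Example 2 - tomography** Let $A$ be the Radon transform on the unit disk, with the usual Chebyshev weight on the data, restricted to the polynomials of degree at most $N$. The orthogonal polynomials of degree $m$ are singular functions, with singular value proportional to $(m+1)^{-1/2}$ [21, Section IV.3].

Let $\|Lx\|=\|x\|_{H^\ell}$ with $\ell\ge1$. The normalized harmonic polynomial $v$ of degree $N$ is a singular function, and $\|v\|_L\ge N$. Hence $\Gamma\ge J_1B_1\ge c\sqrt N$. By Theorem 9, all three stability constants tend to infinity as the discretization is refined.

**Example 3 - divergence in the Euclidean norm** On the two-dimensional torus, let $L=I-\Delta$, and let $A$ be the convolution with Fourier multiplier $(1+k_1^2)^{-1}e^{-k_2^2}$. This is exponential blur in one direction and Gaussian blur in the other. The operators $A$ and $L$ commute. Let $f_j$ be $\cos(jt_2)$, normalized in $L^2$, and consider the real-analytic solution $x^\dagger=\sum_{j\ge1}e^{-j}f_j$.

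**Proposition 12** *For this $x^\dagger$, there is a sequence of data with $\delta\to0$ along which all PIT solutions of dimension $p_\delta+1$ satisfy $\|x\|\to\infty$. Along the same sequence, the PIT solutions of all other admissible dimensions converge to $x^\dagger$ in $X$.*

*Proof* Put $b_j=e^{-j-j^2}$. For large $N$, let $\delta=b_N/4$ and $K=\lceil e^{N^2/2}\rceil$, and let $f_*$ be $\cos(Kt_1)$, normalized. The eigenvalues of $A^*A$ for $f_j$ and $f_*$ are $\zeta_j=e^{-2j^2}$ and $\zeta_*=(1+K^2)^{-2}$. They satisfy

$$0<\varepsilon:=1-\zeta_*/\zeta_N=O(e^{-N^2/2}).$$

Let $\chi(\lambda)=\lambda(\lambda-\zeta_*)\prod_{j=1}^{N+1}(\lambda-\zeta_j)$ and $Z=\prod_{j<N}\zeta_j$. Since $\zeta_{j+1}/\zeta_j=e^{-4j-2}$, we have

$$|\chi'(\zeta_N)|\sim|\chi'(\zeta_*)|\sim\varepsilon\zeta_N^3Z,\qquad|\chi'(\zeta_{N+1})|\sim\zeta_{N+1}\zeta_N^2Z,\qquad|\chi'(\zeta_j)|\ge c\zeta_j^3Z\quad(j<N). \tag{16}$$

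Choose

$$b^\delta=\sum_{j\le N}b_jf_j-\frac\delta4\frac{\chi'(\zeta_N)}{\chi'(\zeta_*)}f_*-\frac\delta4\frac{\chi'(\zeta_N)}{\chi'(\zeta_{N+1})}f_{N+1}.$$

By (16), the noise has norm $\delta/4+o(\delta)$.

The residual polynomial $\prod_{j\le N}(1-\lambda/\zeta_j)$ shows that $p_\delta\le N$. A polynomial of lower degree with residual norm at most $\tau\delta$ would have modulus at most $3/8$ at $\zeta_1,\dots,\zeta_N$. The Lebesgue function of these nodes at $0$ tends to $1$, so its value at $0$ could not be $1$. Hence $p_\delta=N$.

Write $Ay=\eta_*f_*+\sum_{j\le N+1}\eta_jf_j$. Then $y\in\mathcal K_{N+1}$ exactly when $Ay=g(AA^*)b^\delta$ for a polynomial $g$ with $g(0)=0$ and $\deg g\le N+1$. This means that the divided difference over the zeros of $\chi$ vanishes, that is,

$$\eta_*+\eta_{N+1}=\frac\delta4\sum_{j\le N}\frac{\chi'(\zeta_N)}{\chi'(\zeta_j)}\,\frac{\eta_j}{b_j}. \tag{17}$$

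Taking $\eta_j=b_j$ for $j\le N$ and $\eta_*=0$ defines $z\in\mathcal K_{N+1}$ with $\eta_{N+1}\sim\delta/4$. It satisfies $\|Az-b^\delta\|\le\delta$ and $\|z\|_L=O(N^2e^N)$.

By Lemma 1, a PIT solution $x\in\mathcal K_{N+1}$ also has $\|x\|_L=O(N^2e^N)$. Since $\|x\|_L\ge e^{2N^2}|\eta_*|$, its coefficient $\eta_*$ is $o(\delta)$. The discrepancy bound gives $|\eta_j/b_j-1|\le3/8$ for $j\le N$. Hence (16) and (17) yield $\eta_{N+1}\ge\delta/8$ for large $N$, and

$$\|x\|\ge\frac\delta8\,e^{(N+1)^2}=\frac{e^{N+1}}{32}\to\infty.$$

For $p=N$, Corollary 4 gives convergence. For $p\ge N+2$, the subspace contains $z=\sum_{j\le N}e^{-j}f_j$, and Lemma 1 applies. □

## 5 Conclusion

Under the assumptions of Section 2, the two quantities in (2) decide whether general-form regularization can be applied after Golub–Kahan projection with stability in the penalty norm for all admissible dimensions. For injective $A$, they also decide convergence. The condition holds for periodic Gaussian blur and fails for Gaussian blur on an interval or a square. Its failure can also spoil the Euclidean error, even when $A$ and $L$ commute.

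The negative results concern worst-case noise, and the necessity proof uses $\tau<\sqrt2$. We have not characterized convergence in the Euclidean norm alone, and we have not treated random noise, penalties with a null space, or the Arnoldi version of the method.
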